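# The Price of a Short Decision Horizon: How Many Reusable Options Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-decision discounting lets an agent plan with a short horizon, provided that its options get through the task in few decisions. We ask how many options this takes when they are fixed before the reward is known. We consider Lipschitz rewards in $d$-dimensional environments with finitely many actions, small bounded steps, and Lipschitz dynamics whose expansion is outweighed by the discount. For $N\le\varepsilon^{-2}$, we construct a library of $K$ options, with $\ln K=\tilde O((\varepsilon\sqrt N)^{-d})$, that is $\varepsilon$-optimal for every reward with $N$ discounted decisions. The bound is the same for every primitive horizon $H\ge N$, and planning uses the per-decision discount $1-1/N$ without bias. We then show that no library does better, up to logarithmic factors in $\ln K$, whatever policies, termination conditions and memory its options have. This converse assumes $d\ge2$, small $\varepsilon$, $H$ at least of order $\varepsilon^{-2}$, and nondegenerate noise whose covariance is almost independent of the action. In every such environment the trade-off is $N(\ln K)^{2/d}\approx\varepsilon^{-2}$.

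## 1. Introduction

Looking $H$ steps ahead is expensive, since the Bellman operator then contracts only at the rate $1-1/H$. Options (Sutton et al., 1999) suggest a way out, and Harutyunyan et al. (2019) made it concrete with *time dilation*. Their agent discounts once per decision, and weakly or not at all per step. On a growing gridworld with suitable options, its performance does not depend on the size of the grid. They call this property horizon invariance.

Time dilation presupposes options that solve the task in a bounded number of decisions. If the reward is known, one option is enough: the optimal policy. But options are meant to be reused. The question behind the proposal is therefore how many options, chosen before the reward is known, make a given per-decision discount adequate for a whole family of tasks.

We answer this for Lipschitz rewards in environments with small steps and Lipschitz dynamics (Assumption 2.1). Let $K$ be the number of options, $N$ the expected discounted number of decisions, and $\varepsilon$ the loss in normalized value. In particular:

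- We prove horizon invariance. For $1\le N\le\min(H,\varepsilon^{-2})$, a library with $\ln K\le C(\varepsilon\sqrt N)^{-d}\ln^{3d+1}(1/\varepsilon)$ serves every task. The noise may be degenerate, and may depend on both the state and the action.
- We prove a matching lower bound for $d\ge2$, small $\varepsilon$ and $H\ge C\varepsilon^{-2}$. It holds in every environment of the class whose noise is nondegenerate and almost uncontrolled (Assumption 6.1). Any library then needs $\ln K\ge c(\varepsilon\sqrt N)^{-d}$, with one extra logarithm in the denominator when $d=2$.

So in these environments a fixed per-decision discount can serve arbitrarily long primitive horizons, but it is costly to lower it. For $d\ge3$, a library of size polynomial in $1/\varepsilon$ cannot bring $N$ below order $\varepsilon^{-2}/\ln^{2/d}(1/\varepsilon)$, however cleverly its options are discovered.

After the background, Section 3 gives the intuition and Section 4 constructs the options. Section 5 states the upper bound, and Section 6 the lower bound and the resulting trade-off. The main proofs are in the appendix.

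## 2. Background

The state space is $\mathbb R^d$, and the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$. The primitive horizon is $H\ge2$, and $\gamma=1-1/H$. The state evolves as
$$X_{t+1}=X_t+\Delta(X_t,A_t,\omega_t),$$
where $\Delta$ is measurable and the $\omega_t$ are i.i.d. in a standard Borel space. We write $b(x,a)=\mathbb E\,\Delta(x,a,\omega)$.

**Assumption 2.1.** *For all $x,y,a$, we have $|\Delta|\le H^{-1/2}$, $|b|\le 1/H$, and*
$$|b(x,a)-b(y,a)|\le\frac{|x-y|}{4H},\qquad \mathbb E|\Delta(x,a,\omega)-\Delta(y,a,\omega)|^2\le\frac{|x-y|^2}{16H}.$$

The first two conditions measure space in units of the distance that can be covered in one horizon. The last two ensure that the discount outweighs the separation of nearby trajectories. Our running example is the *soft gridworld* with spacing $H^{-1/2}$ and no walls. There the agent moves to its chosen neighbor with probability $H^{-1/2}$, and to a uniformly random neighbor otherwise.

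A *task* is a reward $r:\mathbb R^d\times\mathcal A\to[0,1]$ that is 1-Lipschitz in the state. For a process $Z$ we write
$$\langle Z\rangle=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E Z_t .$$
The value of a policy is $\langle r(X,A)\rangle$. Its *loss* is the gap to the optimal value $v^*$ over all primitive policies.

A *library* is a set of $K$ options. It may depend on the dynamics, but not on the task. Options are executed in call-and-return fashion, at decision times $0=T_0<T_1<\cdots$. The *decision horizon* of a policy over options is $\mathbb E\sum_k\gamma^{T_k}$. A library is **$(N,\varepsilon)$-sufficient** if, for every task and start state, some policy over its options has decision horizon at most $N$ and loss at most $\varepsilon$.

Time dilation gives an option of duration $D$ three discounts $\Gamma=(\gamma_r,\gamma_p,\gamma_d)$. Its reward and transition models are
$$R_\Gamma(x)=\frac1H\,\mathbb E_x\sum_{j<D}\gamma_r^{\,j}\,r(X_j,A_j),\qquad P_\Gamma(x,\cdot)=\gamma_d\,\mathbb E_x\big[\gamma_p^D\,\mathbb 1\{X_D\in\cdot\}\big].$$
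The ordinary models have $\Gamma=(\gamma,\gamma,1)$. We call a dilated model *unbiased* if it equals the ordinary model of the option that is executed. If a library has unbiased models with $\gamma_p\le1$ and $\gamma_d<1$, then $\mathbb E_x\gamma^D\le\gamma_d$ for each option. Every policy over it then has decision horizon at most $1/(1-\gamma_d)$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $d$ and $|\mathcal A|$, and in the lower bound also on the constant $\lambda$ of Assumption 6.1.

## 3. Motivation

The following heuristic explains the exponent. It is not used in the proofs.

At accuracy $\varepsilon$, a Lipschitz task can hold one independent bit in each cell of side $\varepsilon$. An option that runs for $H/N$ steps wanders a distance of about $N^{-1/2}$. It is selected before the noise is realized, so it has to be right about the cells it *might* visit, and not just those it does. There are about $(\varepsilon\sqrt N)^{-d}$ such cells, and the choice of an option carries $\ln K$ nats.

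Each half of this argument has a gap. First, an optimal policy can depend on distant rewards and on details of the state far below the scale $\varepsilon$. Rounding it to a grid makes an error at every step, and these errors can accumulate. Second, an option can steer, terminate at convenient places, and use what earlier decisions revealed. We deal with the first difficulty next, and with the second in Section 6.

## 4. Options with Local Tables

We first replace the optimal policy by a controller with an analytic decision rule. Let $[x]$ be the point of $\varepsilon\mathbb Z^d$ nearest to $x$. A *frozen action* is a pair $u=(q,a)\in\varepsilon\mathbb Z^d\times\mathcal A$, with increment $\Delta(u,\omega)=\Delta(q,a,\omega)$.

A *virtual controller* keeps a virtual state $Y_t$ and a frozen action $U_t=(Q_t,A_t)$. It plays $A_t$ and updates
$$Y_{t+1}=Y_t+\Delta(U_t,\omega_t).$$
At time 0, and independently with probability $\zeta$ at each later step, it *redraws* $U_t$ from a distribution $p(Y_t)$. Otherwise it keeps $U_{t-1}$. The controller need not observe $\omega_t$. It can sample $\omega_t$ from its conditional law given the observed transition, which leaves all joint laws unchanged.

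**Lemma 1.** *Let Assumption 2.1 hold and let $0<\varepsilon\le1/2$. There is a $\zeta\in(0,1]$, independent of the task, with $\zeta H\le C\varepsilon^{-2}$, such that every task and start state admit a virtual controller with the following properties.*

*(a) Its loss is at most $C\varepsilon$, and $\mathbb E|X_0-Y_0|^2+\langle|X-Y|^2\rangle\le C\varepsilon^2$.*

*(b) Given $L\ge1$, call a time $t$ far if $|Q_t-Y_t|_\infty>\varepsilon L$. Then $\langle\mathbb 1\{\mathrm{far}\}\rangle\le Ce^{-L/4}$, and the expected discounted number of far redraws is at most $C\varepsilon^{-2}e^{-L/4}$.*

*(c) We have $p_u=n_u/n$, where $n_u\ge0$ and $n=\sum_un_u>0$ on $\mathbb R^d$. Each $n_u$ is holomorphic near the strip $|\mathrm{Im}\,z|_\infty\le2\varepsilon$, and*
$$\sum_u|n_u(z)|\le C\,n(y)\qquad\text{for } y\in\mathbb R^d,\ z\in\mathbb C^d,\ |z-y|_\infty\le2\varepsilon .$$

The proof is in Appendix A. It smooths the *occupancy measure* of a near-optimal policy. Since frozen actions have translation-invariant dynamics, the smoothed measure is again an occupancy measure, exactly, and so nothing accumulates.

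By (c), the rule $p$ can be described to high precision with few bits per cell. An option carries this description for a neighborhood of its starting point. Fix $N$, and set
$$L=\lceil12\ln(1/\varepsilon)\rceil,\qquad R=4L/\sqrt N .$$
A **table option** is specified by three items.

1. An offset $k\in\mathbb Z^d$ with $|k|_\infty\le e^L$. When the option starts at $x$, its *anchor* is $q_0=[x]+\varepsilon k$.
2. A first frozen action $(q_0+\varepsilon j,a)$, with $j\in\mathbb Z^d$ and $|j|_\infty\le L+1$.
3. A polynomial $g_{i,j,a}$ for each $a\in\mathcal A$ and $i,j\in\mathbb Z^d$ with $|i|_\infty\le R/\varepsilon+1$ and $|j|_\infty\le L+1$. It has degree less than $L$ in each of $d$ variables, and coefficients in $e^{-2L}\mathbb Z\cap[-C,C]$.

The option plays its first frozen action, and keeps the sum $Z$ of its virtual increments. At each later step it redraws with probability $\zeta$. To do so it sets $\varepsilon i=[Z]$, and picks $(q_0+\varepsilon(i+j),a)$ with probability proportional to the positive part of
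$$g_{i,j,a}\big((Z-\varepsilon i)/(2\varepsilon)\big).$$
If $i$ is not listed, or all weights vanish, it keeps its current frozen action. Termination is by an independent coin after each step.

Table options do not depend on the task. Counting their specifications gives, for $N\le\varepsilon^{-2}$,
$$\ln K\le C(R/\varepsilon)^d\cdot L^d\cdot L^d\cdot L\le C(\varepsilon\sqrt N)^{-d}L^{3d+1}.\tag{1}$$

## 5. Horizon Invariance

For options that terminate by a coin, all of the discounting can be moved to the decision points. This is the constant-parameter case of the equivalence in Theorem 1 of Harutyunyan et al. (2019). We check it directly, because our durations are unbounded.

**Proposition 1.** *Let $1\le N\le H$, $\beta=N/H$ and $\beta'=(N-1)/(H-1)$. The dilated models of an option with termination probability $\beta$ and $\Gamma=(1,1,1-1/N)$ equal its ordinary models with termination probability $\beta'$. Under $\beta'$, every policy over options has decision horizon $N$.*

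Indeed, $\gamma(1-\beta')=1-\beta$ and $\gamma\beta'=(1-1/N)\beta$. So the two reward models give the same weight to each step, and the two transition models give the same weight to each duration. The decision horizon is $1+\beta'\sum_{t\ge1}\gamma^t=N$.

**Theorem 1.** *Let Assumption 2.1 hold, and let $0<\varepsilon\le1/2$ and $1\le N\le\min(H,\varepsilon^{-2})$. There is an $(N,\varepsilon)$-sufficient library with*
$$\ln K\le C(\varepsilon\sqrt N)^{-d}\ln^{3d+1}(1/\varepsilon).$$
*For every task, a stationary policy that is optimal for the dilated models of Proposition 1 has loss at most $\varepsilon$ from every state, when it is executed with termination probability $\beta'$.*

The proof is in Appendix B. The planning operator is a contraction of modulus $\gamma_d=1-1/N$. Neither this modulus nor the size of the library grows with $H$.

## 6. The Size-Horizon Trade-off

We now show that the size in Theorem 1 is essentially necessary. In this section options may be randomized, may terminate by any rule, and may depend on the *entire* history, including earlier choices of options. The options on offer may also vary with the history, as long as there are at most $K$ at each decision.

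**Assumption 6.1.** *The matrices $\Sigma(x,a)=H\,\mathbb E[\Delta(x,a,\omega)\Delta(x,a,\omega)^\top]$ satisfy $\Sigma(x,a)\succeq\lambda I$ for some $\lambda>0$, and $\|\Sigma(x,a)-\Sigma(x,a')\|\le H^{-1/2}$.*

The soft gridworld satisfies this with $\lambda=1/(2d)$ when $H\ge4$.

The hard tasks are as follows. Tile $\mathbb R^d$ by cubes of side $\delta\le1$, and let $\mathcal I$ index those that meet the ball of radius 8 about the origin. Let $\varphi(x)$ be the distance from $x$ to the boundary of its cube. Fix a map $\sigma$ from $\mathcal A$ onto $\{-1,1\}$. For $f\in\{-1,1\}^{\mathcal I}$, let
$$r_f(x,a)=\tfrac12+\sigma(a)f_i\,\varphi(x)\quad\text{on cube } i\in\mathcal I,$$
and $r_f=1/2$ elsewhere. Each $r_f$ is a task.

We draw $f$ uniformly, and run from the origin a policy over options that may depend on $f$. The argument has two parts: how much the decisions reveal about $f$, and how long that knowledge stays useful.

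### 6.1. Information

Let $\mathcal F_t^-$ be the history available to the options up to $X_t$, including whether the current option terminates there. Let $\mathcal F_t$ also include the option chosen at time $t$, if any. Define
$$B_i(t)=\mathbb E[f_i\mid\mathcal F_t],\qquad w_i(t)=\mathbb E\big[B_i(t)^2-B_i(t-1)^2\mid\mathcal F_t^-\big],$$
with $B_i(-1)=0$, and let $W(t)=\sum_iw_i(t)$.

**Lemma 2.** *We have $w_i(t)\in[0,1]$, and $w_i(t)=0$ unless $t$ is a decision time. If the decision horizon is at most $N$ for every $f$, then*
$$\sum_t\gamma^t\,\mathbb E W(t)\le2N\ln K .$$

The bound holds only on average. A single decision can reveal much more than $\ln K$ signs, if earlier decisions have prepared for it.

### 6.2. Occupancy

Let $\Lambda(\delta)=1$ for $d\ge3$, and $\Lambda(\delta)=\ln(1/\delta)$ for $d=2$.

**Lemma 3.** *Let Assumptions 2.1 and 6.1 hold, with $d\ge2$, $\delta\le c$ and $H\ge C\delta^{-2}$. There are bounded functions $G_i\ge0$, $i\in\mathcal I$, such that for all $x$ and $a$*
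$$G_i(x)-\gamma\,\mathbb E\,G_i(x+\Delta(x,a,\omega))\ge\tfrac1H\mathbb 1\{x\in\text{cube } i\},\tag{2}$$
*and for all $x$ and all weights $w_i\in[0,1]$*
$$\sum_iw_iG_i(x)\le C\Lambda(\delta)\,\delta^2\Big(\sum_iw_i\Big)^{2/d}.\tag{3}$$

Both lemmas are proven in Appendix C. Inequality (2) says that $G_i$ bounds the share of its future that any policy can spend in cube $i$. Inequality (3) says that knowledge has diminishing returns: learning $W$ signs pays off for a share of at most about $\delta^2W^{2/d}$.

**Theorem 2.** *Let Assumptions 2.1 and 6.1 hold, with $d\ge2$, $\varepsilon\le c$ and $H\ge C\varepsilon^{-2}$. Every $(N,\varepsilon)$-sufficient library satisfies*
$$N(\ln K)^{2/d}\ge\frac{c}{\Lambda(\varepsilon)\,\varepsilon^{2}}.$$
*In particular, this holds with $N=1/(1-\gamma_d)$ for any library that has unbiased dilated models and allows loss at most $\varepsilon$ on every task.*

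The proof is in Appendix D. Together, the two theorems give the trade-off.

**Theorem 3.** *Under the hypotheses of Theorem 2, and for $1\le N\le\varepsilon^{-2}$, the size $K^*$ of the smallest $(N,\varepsilon)$-sufficient library satisfies*
$$\frac{c}{\Lambda(\varepsilon)}\,(\varepsilon\sqrt N)^{-d}\ \le\ \ln K^*\ \le\ C\,(\varepsilon\sqrt N)^{-d}\ln^{3d+1}(1/\varepsilon).$$

At $N=1$ the bounds are, up to logarithms, the metric entropy $\varepsilon^{-d}$ of Lipschitz functions on a ball (Kolmogorov & Tikhomirov, 1959), which corresponds to one option per task. At $N=\varepsilon^{-2}$ a quasi-polynomial library suffices. In between, options with a constant termination probability are as good as any, up to the logarithmic factors.

## 7. Related Work

Harutyunyan et al. (2019) take the options as given and analyze the bias and variance of dilated models. Our results concern which options have to exist for their scheme to be both short-horizon and unbiased.

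The closest quantitative results fix the library to be repetitions of primitive actions. For controlled diffusions with Lipschitz data, Krylov (1999) bounds the loss with $N$ decisions by $O(N^{-1/6})$, and Jakobsen et al. (2019) by $O(N^{-1/4})$. Metelli et al. (2020) and Kalyanakrishnan et al. (2021) bound the loss from action repetition in MDPs. These works do not optimize over libraries, and do not give lower bounds against closed-loop options.

Reusable sets of policies for regions of an MDP go back to Hauskrecht et al. (1998) and Parr (1998), and Wen et al. (2020) relate efficiency to such decompositions. Jinnai et al. (2019) show that finding options that minimize planning time is NP-hard. Li et al. (2024) study when skills help in deterministic environments. A similar tension between block size and the number of fetches appears in external-memory graph search (Nodine et al., 1996), where blocks hold the data itself and no control problem is involved.

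Several of our tools are classical. Reading a policy off an occupancy measure is standard (Puterman, 1994). Smoothing a flow and dividing by the smoothed density is used in proofs of the superposition principle (Ambrosio et al., 2008; Figalli, 2008). Frozen actions play the role of Krylov's shaken coefficients. The coding of analytic functions follows Kolmogorov & Tikhomirov (1959), and the hard tasks form a hypercube in the manner of Assouad (1983). To our knowledge the trade-off itself is new, as is the pairing of an information budget with a Green's function bound to handle options with memory.

## 8. Discussion

We determined, up to logarithmic factors in $\ln K$, how many reusable options buy a given decision horizon for Lipschitz tasks under Assumptions 2.1 and 6.1. The primitive horizon drops out of the answer, which supports the premise of time dilation. What remains is a cost set by the accuracy and the dimension.

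The results have limits. Assumption 2.1 excludes walls and other discontinuities. The upper bound is an existence result for known dynamics, and does not make it cheap to maximize over $K$ options. The lower bound does not cover $d=1$, and its hard tasks have action-dependent rewards. It bounds the number of decisions, and so rules out a small *unbiased* discount. It does not rule out that a biased planner, deciding at every step, happens to act well on a particular task.

Smaller task families, such as goal reaching, may allow much smaller libraries. Theorem 2 shows that option discovery needs structure of this kind, beyond Lipschitz continuity, if it is to improve substantially on local tables in noisy environments.

## References

Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Assouad, P. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.

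Blackwell, D. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36, 1965.

Figalli, A. Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. *Journal of Functional Analysis*, 254, 2008.

Harutyunyan, A., Vrancx, P., Hamel, P., Nowé, A., and Precup, D. Per-decision option discounting. In *ICML*, 2019.

Hauskrecht, M., Meuleau, N., Kaelbling, L. P., Dean, T., and Boutilier, C. Hierarchical solution of Markov decision processes using macro-actions. In *UAI*, 1998.

Jakobsen, E. R., Picarelli, A., and Reisinger, C. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193, 2019.

Jinnai, Y., Abel, D., Hershkowitz, D., Littman, M., and Konidaris, G. Finding options that minimize planning time. In *ICML*, 2019.

Kalyanakrishnan, S., et al. An analysis of frame-skipping in reinforcement learning. arXiv:2102.03718, 2021.

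Kolmogorov, A. N. and Tikhomirov, V. M. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2), 1959.

Krylov, N. V. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability*, 4, 1999.

Li, Z., Poesia, G., and Solar-Lezama, A. When do skills help reinforcement learning? A theoretical analysis of temporal abstractions. In *ICML*, 2024.

Metelli, A. M., Mazzolini, F., Bisi, L., Sabbioni, L., and Restelli, M. Control frequency adaptation via action persistence in batch reinforcement learning. In *ICML*, 2020.

Nodine, M. H., Goodrich, M. T., and Vitter, J. S. Blocking for external graph searching. *Algorithmica*, 16, 1996.Parr, R. Flexible decomposition algorithms for weakly coupled Markov decision problems. In *UAI*, 1998.

Puterman, M. *Markov Decision Processes*. Wiley, 1994.

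Sutton, R. S., Precup, D., and Singh, S. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112, 1999.

Wen, Z., Precup, D., Ibrahimi, M., Barreto, A., Van Roy, B., and Singh, S. On efficiency in hierarchical reinforcement learning. In *NeurIPS*, 2020.

## A. Proof of Lemma 1

**Tracking.** Suppose that $X$ follows the true dynamics and $Y_{t+1}=Y_t+\Delta(Q_t,A_t,\omega_t)$, with the same actions and noise, where $Q_t$ is adapted. Put $E_t=|X_t-Y_t|$ and $e_t=|Y_t-Q_t|$, so that $|X_t-Q_t|\le E_t+e_t$. By Assumption 2.1,
$$\mathbb E[E_{t+1}^2\mid\text{past}]\le E_t^2+\frac{E_t(E_t+e_t)}{2H}+\frac{(E_t+e_t)^2}{16H}\le\Big(1+\frac7{8H}\Big)E_t^2+\frac{3e_t^2}{8H}.$$
Multiply by $\gamma^{t+1}$ and sum. If $\mathbb EE_0^2<\infty$, then $\langle E^2\rangle$ is finite because the steps are bounded. Since $1-\gamma(1+\frac7{8H})\ge\frac1{8H}$, we obtain
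$$\langle|X-Y|^2\rangle\le8\,\mathbb E|X_0-Y_0|^2+3\langle|Y-Q|^2\rangle.\tag{4}$$

**Freezing.** Run a primitive policy with loss at most $\varepsilon$ from $x_0$. Alongside it define $\hat Y_0=x_0$, $\hat U_t=([\hat Y_t],A_t)$ and $\hat Y_{t+1}=\hat Y_t+\Delta(\hat U_t,\omega_t)$. Write $r(u)=r(q,a)$ for $u=(q,a)$. By (4) and the Lipschitz property of $r$,
$$\langle r(\hat U)\rangle\ge v^*(x_0)-C\varepsilon.\tag{5}$$
Let $\mu_u(\cdot)=\langle\mathbb 1\{\hat Y\in\cdot,\ \hat U=u\}\rangle$, and let $P_u$ be the law of $\Delta(u,\omega)$. Then
$$\sum_u\mu_u=(1-\gamma)\delta_{x_0}+\gamma\sum_u\mu_u*P_u.\tag{6}$$

**The kernel.** Consider the probability density
$$\rho(y)=\prod_{l=1}^d\frac{1}{4\pi\varepsilon\cosh(y_l/4\varepsilon)}.$$
It satisfies $\rho(y+v)\le e^{|v|_1/4\varepsilon}\rho(y)$ for real $y,v$. Since $|\cosh(x+\mathrm iy)|\ge\cosh x\,|\cos y|$, we also have $|\rho(z)|\le C\rho(\mathrm{Re}\,z)$ when $|\mathrm{Im}\,z|_\infty\le4\varepsilon$. By Cauchy's estimates, on the strip $|\mathrm{Im}\,z|_\infty\le2\varepsilon$ the derivatives of $\rho$ of order $j\le2$ are bounded by $C\varepsilon^{-j}\rho(\mathrm{Re}\,z)$.

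If $H^{-1/2}\le\varepsilon$, Taylor's theorem with $|b|\le1/H$ and $|\Delta|^2\le1/H$ gives, on that strip,
$$|(\rho*P_u)(z)-\rho(z)|\le\frac{C_0}{H\varepsilon^2}\,\rho(\mathrm{Re}\,z)$$
for a constant $C_0\ge1$. Define
$$\kappa=\min\Big(1,\frac{2C_0}{H\varepsilon^2}\Big),\qquad\theta=1-\kappa,\qquad\psi_u=\rho-\theta\,\rho*P_u=\kappa\rho+\theta(\rho-\rho*P_u).$$
If $\kappa=1$ then $\psi_u=\rho$. Otherwise $H^{-1/2}\le\varepsilon$, and the preceding estimate applies. In both cases
$$\tfrac12\kappa\rho\le\psi_u\le\tfrac32\kappa\rho\ \text{ on }\mathbb R^d,\qquad|\psi_u(z)|\le C\kappa\,\rho(\mathrm{Re}\,z)\ \text{ on the strip}.\tag{7}$$
Since $\kappa>1/H$, we have $\theta<\gamma$. Set $\zeta=1-\theta/\gamma$. Then $\zeta H\le2\kappa H\le C\varepsilon^{-2}$.

**The controller.** Let $m_u=\mu_u*\rho$ and $n_u=\mu_u*\psi_u=m_u-\theta\,m_u*P_u$. Convolving (6) with $\rho$ gives
$$n=\sum_un_u=(1-\gamma)\rho(\cdot-x_0)+(\gamma-\theta)\sum_um_u*P_u .$$
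With $p_u=n_u/n$, it follows that
$$m_u=\theta\,m_u*P_u+p_u\Big[(1-\gamma)\rho(\cdot-x_0)+(\gamma-\theta)\sum_{u'}m_{u'}*P_{u'}\Big].\tag{8}$$

Now run the virtual controller with the rule $p$, drawing $Y_0-x_0$ from $\rho$. Because $\gamma(1-\zeta)=\theta$ and $\gamma\zeta=\gamma-\theta$, its occupancy measures $\langle\mathbb 1\{Y\in\cdot,\ U=u\}\rangle$ also solve (8). The right side of (8) is a $\gamma$-contraction in total variation, summed over $u$. Hence these occupancy measures have the densities $m_u$. The expected discounted number of redraws that select $u$ at $y$ then has density $Hn_u(y)$.

In other words, under $\langle\cdot\rangle$ the pair $(Y,U)$ is distributed as $(\hat Y+\xi,\hat U)$, with $\xi\sim\rho$ independent. Thus $\langle r(U)\rangle=\langle r(\hat U)\rangle$ and $\langle|Y-Q|^2\rangle\le C\varepsilon^2$. With (4) and (5), this proves (a).

The exponential tail of $\rho$ gives $\langle\mathbb 1\{\mathrm{far}\}\rangle\le Ce^{-L/4}$. By (7), $Hn_u\le\frac32H\kappa\,m_u\le C\varepsilon^{-2}m_u$, which proves (b).

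Finally, let $m=\sum_um_u$. For $|z-y|_\infty\le2\varepsilon$, (7) gives
$$\sum_u|n_u(z)|\le C\kappa\,m(\mathrm{Re}\,z)\le C\kappa\,m(y)\le C\,n(y).$$
Each $n_u$ is holomorphic on $|\mathrm{Im}\,z|_\infty<4\varepsilon$, because $\psi_u$ is holomorphic and bounded there. This proves (c). ∎

## B. Proof of Theorem 1

Take the library of all table options, with termination probability $\beta'$. Its size is bounded by (1), and its decision horizon is $N$ by Proposition 1. We show that it allows loss $C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ then gives the theorem.

Fix a task and a start state. We imitate the controller of Lemma 1 by a policy over options that also sees the options' past internal variables. This extra information is removed at the end.

**Choice of the option.** At a decision time $T$, the policy knows $Y_T$, and performs the controller's step for $U_T$ itself. It selects the option with anchor $[Y_T]$, first action $U_T$, and the following table.

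Let $y_i=Y_T+\varepsilon i$ and $u=([Y_T]+\varepsilon(i+j),a)$. Expand
$$w\mapsto n_u(y_i+2\varepsilon w)/n(y_i)$$
in its Taylor series at 0. By Lemma 1(c) and Cauchy's formula, the absolute coefficients of each monomial have sum at most $C$ over all $u$. To obtain $g_{i,j,a}$, keep the monomials of degree less than $L$ in each variable, and round their coefficients to multiples of $e^{-2L}$. If the offset or the first action is out of range, the policy selects an arbitrary option.

**Accuracy of a redraw.** Consider a redraw at a time $t>T$ within this option, with $|Y_t-Y_T|_\infty\le R$. Then $Y_t=y_i+2\varepsilon w$, where $i$ is listed and $|w|_\infty\le1/4$. The errors of the listed weights sum to at most
$$C4^{-L}+CL^{2d}e^{-2L}\le Ce^{-L},$$
and taking positive parts does not increase them. The true weights sum to $n(Y_t)/n(y_i)\ge c$. Every unlisted action $(q,a)$ has $|q-Y_t|_\infty>\varepsilon L$. Hence the total variation distance between the option's draw and $p(Y_t)$ is at most
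$$Ce^{-L}+\sum_{u=(q,a):\,|q-Y_t|_\infty>\varepsilon L}p_u(Y_t).\tag{9}$$

**Coupling.** Run the ideal controller with independent termination coins, and couple the imitation to it. Use the same noise and coins, and a maximal coupling at each redraw. Let $\tau$ be the first time at which a failure of one of the three types below occurs. The two runs agree before $\tau$, so their values differ by at most $\mathbb E\gamma^\tau$. We bound this by the expected discounted number of failures, computed along the ideal run.

*1. The offset or first action is out of range.* Let $E_t$ be events of the ideal run. The expected discounted number of decision times at which $E_t$ holds is at most $\mathbb P(E_0)+N\langle\mathbb 1_E\rangle$, since $\beta'H\le N$. An offset out of range requires $|X_T-Y_T|\ge\varepsilon(e^L-1)$. A first action out of range requires $T$ to be far. Time 0 is a redraw, so Lemma 1(a, b) and Markov's inequality bound the total by $C\varepsilon^{-2}e^{-L/4}$.

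*2. A redraw has $|Y_t-Y_T|_\infty>R$.* The age $t-T$ of the current option is independent of the ideal run. For $J=\lceil LH/N\rceil$,
$$\langle\mathbb 1\{\text{age}\ge J\}\rangle=(\gamma(1-\beta'))^J=(1-N/H)^J\le e^{-L}.$$
Over $j<J$ steps, each coordinate of $Y$ drifts by at most $j/H\le L/\sqrt N$. By the Azuma–Hoeffding inequality, its martingale part exceeds $3L/\sqrt N$ in absolute value with probability at most $2e^{-L}$. The redraw coin at time $t$ is independent of these events. The total is therefore at most $C\zeta He^{-L}\le C\varepsilon^{-2}e^{-L}$.

*3. The coupled draws differ.* The expected discounted number of redraws is at most $1+\zeta H\le C\varepsilon^{-2}$. By (9) and Lemma 1(b), the total is at most $C\varepsilon^{-2}e^{-L/4}$.

Since $e^{-L/4}\le\varepsilon^3$, we get $\mathbb E\gamma^\tau\le C\varepsilon$. The imitation has loss at most $C\varepsilon$.

**Removing the extra information.** The law of an option's execution depends only on its specification and its initiation state. The decision points therefore form a discounted MDP with finitely many actions and bounded rewards. Its Bellman equation has a unique bounded measurable solution, and a stationary greedy policy attains it (Blackwell, 1965). Iterating the Bellman inequality shows that this solution dominates the value of any policy that uses only past information, including our imitation. By Proposition 1, this MDP is the one defined by the dilated models. ∎

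## C. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Options and dynamics do not depend on the task. So, given $\mathcal F_{t-1}$, the next action, state and termination are independent of $f$, and $\mathbb E[f_i\mid\mathcal F_t^-]=B_i(t-1)$. Hence $w_i(t)$ is the conditional variance of $B_i(t)$ given $\mathcal F_t^-$. It lies in $[0,1]$, and vanishes when no option is chosen.

The choice of an option takes at most $K$ values. By the chain rule for mutual information,
$$I(f;\mathcal F_t)\le\ln K\sum_{s\le t}\mathbb P(s\text{ is a decision time}).$$
Pinsker's inequality gives $\mathbb EB_i(t)^2\le2I(f_i;\mathcal F_t)$. Independence of the signs gives $\sum_iI(f_i;\mathcal F_t)\le I(f;\mathcal F_t)$. Therefore
$$\sum_{s\le t}\mathbb EW(s)=\sum_i\mathbb EB_i(t)^2\le2\ln K\sum_{s\le t}\mathbb P(s\text{ is a decision time}).$$
Multiplying by $(1-\gamma)\gamma^t$ and summing over $t$ proves the lemma. ∎

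**Proof of Lemma 3.** Let $x_i$ be the center of cube $i$, and let $S=\Sigma(x_i,a_0)$ for a fixed action $a_0$. The two assumptions give $\lambda I\preceq S\preceq I$ and
$$\|\Sigma(x,a)-S\|\le|x-x_i|/2+H^{-1/2}.$$
Let $\chi\ge0$ be a fixed smooth function that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Define
$$s(x)=\big(\delta^2+(x-x_i)^\top S^{-1}(x-x_i)\big)^{1/2},\qquad g(s)=\int_s^\infty u^{1-d}e^{\sqrt u-\delta/u}\chi(u)\,du,$$
and $F=g\circ s$. Then $s$ is comparable to $\delta+|x-x_i|$, and $|D^jF|\le Cs^{2-d-j}$ for $j=1,2,3$.

Write $\alpha=\delta^2/s^2$. In coordinates where $S=I$, we have $|\nabla s|^2=1-\alpha$, and the Laplacian of $s$ is $(d-1+\alpha)/s$. For $s\le1$ this gives
$$\operatorname{tr}(S\,D^2F)=\frac{g'(s)}{s}\Big[d\alpha+(1-\alpha)\Big(\frac{\sqrt s}2+\frac\delta s\Big)\Big]\le-c\,s^{-d}\Big(\sqrt s+\frac\delta s\Big),$$
where we used $\sqrt s/2+\delta/s\le d$.

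Since $H\ge C\delta^{-2}$, one step changes $s$ by at most a factor of 2. For $s\le1$, a third-order Taylor expansion yields
$$H\,\mathbb E[F(x+\Delta)-F(x)]\le-c\,s^{-d}\Big(\sqrt s+\frac\delta s\Big)+C\,s^{-d}\Big(s+\frac1{s\sqrt H}\Big).$$
The last term collects the drift, the difference $\Sigma(x,a)-S$, and the third-order remainder.

Choose a small constant $s_0$, and take $H\delta^2$ large. For $s\le s_0$ the right side is then at most $-c\,\delta s^{-d-1}$. For $s>s_0$ the left side is at most a constant $C_1$, by the derivative bounds. On cube $i$ we have $s\le C\delta\le s_0$. Hence, for all $x$ and $a$,
$$H\,\mathbb E[F(x)-F(x+\Delta)]\ge c\,\delta^{-d}\,\mathbb 1\{x\in\text{cube } i\}-C_1 .$$
As $F\ge0$ and $1/2\le\gamma\le1$, the function $G_i=C_2\delta^d(F+C_1)$ satisfies (2) when $C_2$ is large.

Integrating the definition of $g$ gives
$$G_i(x)\le C\Lambda(\delta)\,\delta^d\big(1+(\delta+|x-x_i|)^{2-d}\big).$$
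Let $W=\sum_iw_i$. Since $W\le|\mathcal I|\le C\delta^{-d}$, we have $\delta^dW\le C\delta^2W^{2/d}$. The $j$-th nearest center to $x$ satisfies $\delta+|x-x_i|\ge c\,\delta j^{1/d}$. Since $w_i\le1$ and $d\ge2$, it follows that
$$\delta^d\sum_iw_i(\delta+|x-x_i|)^{2-d}\le C\delta^2\int_0^Wt^{2/d-1}dt\le C\delta^2W^{2/d}.$$
This proves (3). ∎

## D. Proof of Theorem 2

Set $\eta=\lambda/(48d)$ and $\delta=4\varepsilon/\eta$. By the hypotheses on $\varepsilon$ and $H$, we may assume that Lemma 3 applies, that $\delta\le\eta$, and that $H^{-1/2}\le\eta\delta$.

**The optimal value.** We first show that no policy can stay close to the faces of the cubes. Fix a coordinate $l$. Call a state *near* if its $l$-th coordinate is within $\eta\delta$ of that of a face.

Let $\omega_0:\mathbb R\to[0,1]$ be continuous and $\delta$-periodic, equal to 1 within $2\eta\delta$ of the face coordinates and to 0 beyond $3\eta\delta$. Its mean $\bar\omega_0$ is at most $6\eta$. There is a $\delta$-periodic function $h$ with $h''=\omega_0-\bar\omega_0$, $|h'|\le\delta$ and $|h|\le\delta^2$. By Taylor's theorem,
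$$H\,\mathbb E[h(X_{t+1,l})-h(X_{t,l})\mid X_t,A_t]\ge-\delta+\tfrac12\big(\lambda\,\mathbb 1\{\text{near}\}-6\eta\big).$$
Summation by parts bounds the discounted sum of the increments of $h$ by $2\delta^2$. So, for any policy,
$$\lambda\langle\mathbb 1\{\text{near}\}\rangle\le4\delta^2+2\delta+6\eta\le12\eta .$$
Summing over the $d$ coordinates gives $\langle\mathbb 1\{\varphi(X)<\eta\delta\}\rangle\le1/4$.

Moreover, $\mathbb E|X_t|\le t/H+\sqrt{t/H}$. Hence $\langle|X|\rangle\le2$ and $\langle\mathbb 1\{|X|>8\}\rangle\le1/4$. Applying both bounds to the primitive policy that plays $\sigma(a)=f_i$ on cube $i$, we find, for every $f$,
$$v^*_f(0)\ge\tfrac12+\tfrac12\eta\delta.\tag{10}$$

**What the options must know.** For each $f$, choose a policy over options with decision horizon at most $N$ and loss at most $\varepsilon=\eta\delta/4$. Draw $f$ uniformly. Let $B(t)=B_i(t)$ when $X_t$ lies in cube $i\in\mathcal I$, and $B(t)=0$ otherwise.

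Given $\mathcal F_t$, the action $A_t$ is independent of $f$. Since $\varphi\le\delta/2$, the value averaged over $f$ is at most
$$\tfrac12+\tfrac12\delta\,\langle|B|\rangle\le\tfrac12+\tfrac12\delta\,\langle B^2\rangle^{1/2}.$$
Comparing with (10) gives
$$\langle B^2\rangle\ge\eta^2/4.\tag{11}$$

**What they can know.** Define the bounded potentials
$$\Phi_t=\sum_iB_i(t)^2G_i(X_t),\qquad\Phi_t^-=\sum_iB_i(t-1)^2G_i(X_t).$$
By (2), we have $\mathbb E\Phi_t-\gamma\,\mathbb E\Phi^-_{t+1}\ge\mathbb EB(t)^2/H$. Multiply by $\gamma^t$ and sum, using $\Phi_0^-=0$. Since $X_t$ is $\mathcal F_t^-$-measurable, (3) gives
$$\langle B^2\rangle\le\sum_t\gamma^t\,\mathbb E[\Phi_t-\Phi_t^-]=\sum_t\gamma^t\,\mathbb E\sum_iw_i(t)G_i(X_t)\le C\Lambda(\delta)\,\delta^2\sum_t\gamma^t\,\mathbb E\,W(t)^{2/d}.$$
Only decision times contribute to the last sum, and their expected discounted number is at most $N$. By Hölder's inequality and Lemma 2,
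$$\sum_t\gamma^t\,\mathbb E\,W(t)^{2/d}\le N^{1-2/d}(2N\ln K)^{2/d}=N(2\ln K)^{2/d}.$$
With (11), this yields $N(\ln K)^{2/d}\ge c/(\Lambda(\delta)\delta^2)$. Substituting $\delta=4\varepsilon/\eta$ proves the bound.

The last statement of the theorem follows because unbiased dilated models limit the decision horizon to $1/(1-\gamma_d)$, as shown in Section 2. ∎
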